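\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\cal P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}

\begin{document}

\begin{center}
{\large\bf Sharp conditions for determining distributions\\ by translated fractional moments}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract.} Let $s>0$ be a non-integer and let $A\subset[0,\infty)$. We prove that the translated moments $\E[(X+a)^s]$, $a\in A$, distinguish all distributions on $[0,\infty)$ with finite $s$th moment if and only if $\sigma(A)=\sum_{a\in A}\sqrt a/(1+a)$ is infinite. This replaces the sufficient conditions of Lin and Hu (2018) by an exact one. The largest possible distance, in a Wasserstein metric, between two such distributions with the same data is shown to be of exact order $1/(1+\sigma(A))$. We also allow $X$ to take negative values, with $\Pr(X<-x)=O(e^{-\omega(x)})$, where $\omega(x)/x^\theta$ is eventually nondecreasing for some $\theta>1/2$. In this class the absolute moments $\E|X+a|^s$, for $a$ in a polynomially separated set $A\subset\R$, determine the distribution if and only if both $\sum_{a\in A,\,a\ge1}a^{-1/2}$ and $\int^\infty\omega(x)x^{-2}dx$ diverge.
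\medskip\hrule

\section*{1. Introduction}

One absolute moment says little about a distribution, but its translates can identify the distribution completely. The purpose of this paper is to find out how many translates are needed.

Throughout, $s>0$ is not an integer. Let $\PP_s$ be the class of distributions on $\R$ with finite $s$th absolute moment, and let $\PP_s^+$ consist of those carried by $[0,\infty)$. For $X\sim F\in\PP_s$ put
\[
M_F(a)=\E|X+a|^s,\qquad a\in\R .
\]
A set $A\subset\R$ \emph{determines} a class ${\cal C}\subset\PP_s$ if any $F,G\in{\cal C}$ with $M_F=M_G$ on $A$ are equal.

Let us recall what is known. Hall (1983) proved that $\R$ determines $\PP_s$; see also Rudin (1976) and Mattner (1992). Lin and Hu (2018, Theorems 7 and 8) showed that a sequence of distinct positive shifts $a_k$ can suffice on the half-line. For $s<1$, the set $\{0\}\cup\{a_k\}$ determines $\PP_s^+$ under any one of the conditions
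\begin{equation}\label{LH}
a_k\to\infty,\ \ \sum 1/a_k=\infty;\qquad a_k\to a_0\in(0,\infty);\qquad a_k\to0,\ \ \sum a_k=\infty .
\end{equation}
For $s>1$, the larger set $\{0\}\cup\{a_k\}\cup\{2a_k\}$ determines $\PP_s^+$ under the first of them. We know of no later improvement of these two theorems.

Related questions have been studied for other kernels. For $1/(x+a)$, completeness is classically governed by a Blaschke condition (see Akhiezer 1956), and Zalik (1980) gave M\"untz-type theorems for translates on a half-line. Motta (2026) studies discrete uniqueness pairs for the fractional Laplacian, which inverts convolution with $|x|^s$. His Theorem 1.2 gives non-uniqueness for separated sets under stretched exponential decay. It corresponds to the negative part of Theorem 3 below for $\omega(x)=x^\alpha$, $\alpha<1$.

We obtain the necessary and sufficient condition that replaces \eqref{LH} (Theorem 1), and the exact order of the ambiguity that remains when it fails (Theorem 2). For polynomially separated shifts and regular tail bounds, we then find exactly how far the assumption $X\ge0$ can be relaxed (Theorem 3). In that setting $M_F$ need not be analytic anywhere. We work instead with asymptotically holomorphic functions, an idea due to Dyn'kin and Volberg; see Koosis (1988, Chapter VII), and Sodin (2019) for an account of its use in approximation with non-symmetric weights.

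Section 2 contains the statements. Section 3 collects the lemmas, with the sources of the classical ideas in them, and the theorems are proved in Section 4. Section 5 comments on the hypotheses.

\section*{2. Main results}

For $A\subset\R$ define
\[
\sigma(A)=\sum_{a\in A,\ a>0}\frac{\sqrt a}{1+a}\in[0,\infty],
\]
where the sum means the supremum of the finite partial sums.

\head{Theorem 1.} Let $A\subset[0,\infty)$ or, more generally, let $A\subset\R$ satisfy $\#(A\cap[-x,0))\le C(1+x)^N$ for some $C,N\ge0$ and all $x>0$. Then $A$ determines $\PP_s^+$ if and only if $\sigma(A)=\infty$.

If $\sigma(A)<\infty$, the distinct $F,G\in\PP_s^+$ with $M_F=M_G$ on $A$ can be chosen to have continuous densities and the same finite moments of all positive integer orders.
\medskip

Thus the series in \eqref{LH} should be replaced by $\sum a_k^{-1/2}$ and $\sum a_k^{1/2}$. The criterion does not depend on $s$. Neither the shift $0$ nor the shifts $2a_k$ are needed, and the sequence need not have a limit.

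To state a quantitative version, we use the metric
\[
d(F,G)=\int_0^\infty|F(x)-G(x)|\,\frac{dx}{\sqrt x\,(1+x)}\le\pi
\]
on distributions on $[0,\infty)$. It is the $L^1$-Wasserstein distance between the laws of $2\arctan\sqrt X$ and $2\arctan\sqrt Y$, where $X\sim F$ and $Y\sim G$, and it metrizes weak convergence. Let
\[
\delta_s(A)=\sup\{d(F,G):\ F,G\in\PP_s^+,\ M_F=M_G\ \hbox{on}\ A\}.
\]

\head{Theorem 2.} There are an absolute constant $C$ and a constant $c_s>0$, depending only on $s$, such that for every finite or infinite $A\subset[0,\infty)$,
\[
\frac{c_s}{1+\sigma(A)}\le\delta_s(A)\le\frac{C(1+s)}{1+\sigma(A)} .
\]

No bound on the size of the moments is assumed here. For example, $n$ shifts in a fixed compact subinterval of $(0,\infty)$ leave an ambiguity of exact order $1/n$. For the shifts $1,2,\dots,n$ the order is $n^{-1/2}$, and for $1,4,\dots,n^2$ it is $1/\log n$.

We turn to random variables of either sign. For a function $\omega:[1,\infty)\to(0,\infty)$, let $\PP_s(\omega)$ be the class of $F\in\PP_s$ such that $X\sim F$ satisfies
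\[
\Pr(X<-x)=O(e^{-\omega(x)}),\qquad x\to\infty .
\]
The right tail is restricted only by the finiteness of the $s$th moment. Call $A\subset\R$ \emph{polynomially separated} if there are $c>0$ and $N\ge0$ with $|a-a'|\ge c(1+|a|)^{-N}$ for all distinct $a,a'\in A$. Every set of integers has this property.

\head{Theorem 3.} Suppose that $\omega(x)/x^\theta$ is nondecreasing for large $x$, for some $\theta>1/2$. A polynomially separated set $A\subset\R$ determines $\PP_s(\omega)$ if and only if
\begin{equation}\label{two}
\sum_{a\in A,\ a\ge1}\frac1{\sqrt a}=\infty\qquad\hbox{and}\qquad\int^\infty\frac{\omega(x)}{x^2}\,dx=\infty .
\end{equation}

So for such sets the criterion of Theorem 1 remains valid under the left tail bound $\exp(-x/\log x)$. Under the bound $\exp(-x/\log^{1+\varepsilon}x)$, $\varepsilon>0$, even the set of all integers fails.

\head{Corollary 1.} Let ${\cal C}$ be either $\PP_s^+$ or the class of all $F\in\PP_s$ with $\E[e^{-cX}]<\infty$ for some $c=c(F)>0$.\\
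(a) For $\gamma>0$, the set $\{k^\gamma:k=1,2,\dots\}$ determines ${\cal C}$ if and only if $\gamma\le2$.\\
(b) The squares of the primes determine ${\cal C}$.

\section*{3. Lemmas}

Powers are principal, and in the closed upper half-plane the argument is taken in $[0,\pi]$. The letters $c,C$ denote positive constants that may change from line to line. The standard facts on bounded holomorphic functions that we use are in Garnett (1981, Chapter II).

The first lemma is a form of the complex inversion formula for generalized Stieltjes transforms (Sumner 1949, Schwarz 2005).

\head{Lemma 1.} Let $p>1$, let $\mu$ be a finite signed measure on $[0,\infty)$, and put $S(z)=\int(t+z)^{-p}d\mu(t)$ for $z\notin(-\infty,0]$. Then for almost every $x>0$,
\[
\mu([0,x])=\frac1{2\pi i}\int_{|z|=x}(x+z)^{p-1}S(z)\,dz .
\]

\head{Proof.} Let $g_t(z)=(x+z)^{p-1}(t+z)^{-p}$. If $t>x$, then $g_t$ is holomorphic in $|z|<x$ and continuous up to the circle, so its integral is $0$. If $t<x$, then
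\[
g_t(z)=\frac1{t+z}\Bigl(\frac{x+z}{t+z}\Bigr)^{p-1}.
\]
The right side is holomorphic in $|z|>x$, continuous up to the circle, and asymptotic to $1/z$ at infinity. So the integral is $2\pi i$.

On the circle $|t+z|\ge|x-t|$, and hence $|x+z|\le2|t+z|$. Thus $|g_t(z)|\le C|x-t|^{-1/2}|x+z|^{-1/2}$. Since $\int|x-t|^{-1/2}d|\mu|(t)<\infty$ for almost every $x$, Fubini's theorem completes the proof.
\medskip

Shapiro and Shields (1962) observed that the zeros on a radius of a function of power growth satisfy the Blaschke condition. We need a pointwise quantitative version.

\head{Lemma 2.} In the half-plane $\re w>0$, let $V$ be holomorphic, let $H\ge0$ be harmonic, and suppose that $(\re w)^q|V(w)|\le H(w)$, where $q>0$. If $V$ vanishes on a finite set $Z\subset(0,\infty)$, then
\[
(\re w)^q|V(w)|\le2^qH(w)\exp\Bigl(-\frac14\sum_{\beta\in Z}\frac{\beta\re w}{\beta^2+|w|^2}\Bigr),\qquad\re w>0 .
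\]

\head{Proof.} Fix $w_0$. Both the hypothesis and the assertion at $w_0$ are unchanged if $V(w)$, $H(w)$, $\beta$, $w_0$ are replaced by $w^{-2q}V(1/w)$, $H(1/w)$, $1/\beta$, $1/w_0$. We may therefore assume that $Z'=\{\beta\in Z:\beta\ge|w_0|\}$ contributes at least half of the sum. Write $w_0=2\varepsilon+iy$ and put
\[
B(w)=\prod_{\beta\in Z'}\frac{w-\beta}{w+\beta-2\varepsilon}.
\]
Then $|B|=1$ on $\re w=\varepsilon$, and $|B|\to1$ at infinity. For each $\kappa>1$, the function $|V/B|-\kappa\varepsilon^{-q}H$ is subharmonic in $\re w>\varepsilon$. It is nonpositive on the boundary line and for large $|w|$, hence everywhere. Therefore $|V(w_0)|\le\varepsilon^{-q}H(w_0)|B(w_0)|$. Finally, since $\beta\ge2\varepsilon$ on $Z'$,
\[
\Bigl|\frac{w_0-\beta}{w_0+\beta-2\varepsilon}\Bigr|^2=1-\frac{4\varepsilon(\beta-\varepsilon)}{\beta^2+y^2}\le\exp\Bigl(-\frac{\beta\re w_0}{\beta^2+|w_0|^2}\Bigr).
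\]
This proves the lemma.
\medskip

The next three lemmas produce the counterexamples. Let ${\cal H}$ be the class of bounded continuous functions on $\im z\ge0$ that are holomorphic in $\im z>0$ and restrict to Schwartz functions on $\R$. By the Paley--Wiener theorem, each $f\in{\cal H}$ has the form $f(a)=\int_0^\infty e^{ia\xi}\psi(\xi)d\xi$, where $\psi$ is a Schwartz function vanishing on $(-\infty,0]$. All derivatives of $\psi$ vanish at $0$, so the fractional derivatives
\[
f_\gamma(a)=\int_0^\infty e^{ia\xi}(-i\xi)^\gamma\psi(\xi)\,d\xi,\qquad\gamma>0,
\]
are Schwartz functions too.

Put $m=\lfloor s\rfloor+2$. For $0<\gamma<m$ we have $\int_0^\infty(1-e^{-tz})^mt^{-\gamma-1}dt=\kappa_\gamma z^\gamma$ with $\kappa_\gamma>0$. This holds for $z>0$ by scaling, and hence for $\re z\ge0$. Taking $z=-i\xi$ gives Marchaud's formula
\begin{equation}\label{March}
f_\gamma(a)=\frac1{\kappa_\gamma}\int_0^\infty\sum_{j=0}^m(-1)^j\binom mjf(a+jt)\,\frac{dt}{t^{\gamma+1}} .
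\end{equation}

\head{Lemma 3.} Let $f\in{\cal H}$, $f\not\equiv0$, and put $\varphi(x)=\im f_{s+1}(-x)$. Then $2\varphi^+/\|\varphi\|_1$ and $2\varphi^-/\|\varphi\|_1$ are continuous densities of distinct distributions $F$ and $G$. These have the same finite moments of all positive integer orders, and $M_F(a)=M_G(a)$ at every real zero $a$ of $f$. Moreover,
\begin{equation}\label{FG}
F(x)-G(x)=2\im f_s(-x)/\|\varphi\|_1 .
\end{equation}
If $f$ is real on $[0,\infty)$, then $F,G\in\PP_s^+$.

\head{Proof.} By Fourier inversion, the real Schwartz function $\varphi$ satisfies
\[
\widehat\varphi(t):=\int e^{itx}\varphi(x)\,dx=-\pi e^{-i\pi s/2}t^{s+1}\psi(t),\qquad t>0 .
\]
Thus $\varphi\not\equiv0$, and $\int x^k\varphi(x)dx=0$ for all integers $k\ge0$. This gives the statements on densities and integer moments.

We now use the identity behind Hsu's (1951) moment formula (Lin and Hu 2018, Lemma 1):
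\begin{equation}\label{Hsu}
|y|^s=-\frac2\pi\Gamma(s+1)\sin\frac{\pi s}2\int_0^\infty\Bigl(\cos ty-\sum_{0\le2j<s}\frac{(-1)^j(ty)^{2j}}{(2j)!}\Bigr)\frac{dt}{t^{s+1}} .
\end{equation}
Its integrand has constant sign, so Fubini's theorem applies when we put $y=x+a$ and integrate against $\varphi$. The polynomial terms disappear, and
\[
\int|x+a|^s\varphi(x)\,dx=2\Gamma(s+1)\sin\frac{\pi s}2\ \re\bigl(e^{-i\pi s/2}f(a)\bigr).
\]
Hence $M_F=M_G$ at the real zeros of $f$. Formula \eqref{FG} follows from $f_s'=-f_{s+1}$. If $f$ is real on $[0,\infty)$, then so is $f_{s+1}$ by \eqref{March}, and $\varphi$ vanishes on $(-\infty,0]$. This completes the proof.
\medskip

Zero sets of holomorphic functions that are smooth up to the boundary were described by Taylor and Williams (1971). We need two explicit cases, the first with uniform constants.

\head{Lemma 4.} Let $A\subset[0,\infty)$ and $L=1+\sigma(A)<\infty$. There is an $f\in{\cal H}$ that is real on $[0,\infty)$, vanishes on $A$, vanishes with all its derivatives at $0$, and satisfies
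\begin{equation}\label{fb}
|f^{(k)}(a)|\le C_{k,N}L^k(1+|a|)^{-N}\quad(a\in\R,\ k,N\ge0),\qquad\|f'\|_2\ge cL .
\end{equation}
The constants do not depend on $A$.

\head{Proof.} Let $\beta$ run over the square roots of the positive elements of $A$. The Blaschke product
\[
B(w)=\prod_{\beta\le1}\frac{w-\beta}{w+\beta}\prod_{\beta>1}\frac{\beta-w}{\beta+w}
\]
converges locally uniformly off $(-\infty,0]$. Let $\re w\ge0$, $w\ne0$, and $|v-w|\le\varrho:=\min(1,|w|^2)/(4L)$. Since $\varrho\le|w|/4$,
\[
|v+\beta|^2\ge\tfrac12(|w|^2+\beta^2)\ge\tfrac12\min(1,|w|^2)(1+\beta^2).
\]
Consequently
\[
\Bigl|\frac{v-\beta}{v+\beta}\Bigr|^2=1-\frac{4\beta\re v}{|v+\beta|^2}\le1+\frac{2\beta}{L(1+\beta^2)} .
\]
So $|B(v)|\le e$, and Cauchy's estimate gives $|B^{(k)}(w)|\le e\,k!\,\varrho^{-k}$.

Put $U(z)=\exp(-z^{1/4}-z^{-1/4})$ and $f(z)=B(\sqrt z)U(z)$, with $f(0)=0$. For $\im z\ge0$ we have $|U(z)|\le\exp(-(|z|^{1/4}+|z|^{-1/4})/\sqrt2)$. This absorbs the powers of $|z|$ and $1/|z|$ that arise on differentiation, and gives every assertion except the lower bound.

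For $2\le x\le3$ we have $|B(i\sqrt x)|=1$ and
\[
\Bigl|\frac d{dx}B(i\sqrt x)\Bigr|=\sum_\beta\frac\beta{\sqrt x\,(\beta^2+x)}\ge\frac{\sigma(A)}6 .
\]
Hence $|f'(-x)|\ge c\,\sigma(A)-C$ on this interval. Also $|f'(-x)|\ge\bigl|\frac d{dx}|U(-x)|\bigr|\ge c$ there. Together these give $|f'|\ge cL$ on $[-3,-2]$, which completes the proof.

\head{Lemma 5.} Let $T\subset\R$ satisfy $\#(T\cap[-x,x])\le C(1+x)^N$ for all $x>0$. There is a function $Q\not\equiv0$, holomorphic near the half-plane $\re w\ge0$, that vanishes on $iT$. In this half-plane $|Q|\le1$, and each derivative of $Q$ grows at most polynomially. If $T=-T$, then $Q$ is real on $[0,\infty)$.

\head{Proof.} The numbers $\eta_t=(1+|t|)^{-N-1}$, $t\in T$, are summable. So
\[
Q(w)=\prod_{t\in T}\frac{w-it}{w-it+\eta_t}
\]
is meromorphic in the plane, and only the growth of its derivatives needs proof. Let $\re w\ge0$ and $|v-w|\le\frac12(|w|+4)^{-N-1}$. If $|t|\le|w|+3$, then $\re v\ge-\eta_t/2$, and the factor has modulus at most $1$ at $v$. Otherwise $|v-it+\eta_t|\ge1$, and its modulus is at most $1+\eta_t$. Thus $|Q(v)|\le C$, and Cauchy's estimate completes the proof.
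\medskip

The last lemma is a variant of a theorem of Ahlfors and Heins (1949). We write $D_\rho=\{w:|w-\rho|<\rho/2\}$ and count zeros with multiplicity.

\head{Lemma 6.} Let $r,\lambda>0$, and let $b$ be holomorphic with $|b|\le1$ in $\re w>r$. Suppose that $|b(w)|>e^{-\lambda(\re w-r)}$ at some point. Let $n(\rho)$ be the number of zeros of $b$ in $D_\rho$. Then, as $\rho\to\infty$:\\
(a) $n(\rho)=o(\rho)$, and $\int^\infty n(\rho)\rho^{-2}d\rho<\infty$;\\
(b) there are circles $\Gamma_\rho$ with centre $\rho$ and radius in $[\rho/8,\rho/4]$ such that $\min_{\Gamma_\rho}|e^{\lambda w}b(w)|\to\infty$.

\head{Proof.} The canonical factorization gives
\[
-\log|b(w)|=\tau(\re w-r)+\int\frac{\re w-r}{|w-r-iy|^2}\,d\nu(y)+\sum_\zeta\log\Bigl|\frac{w+\bar\zeta-2r}{w-\zeta}\Bigr| .
\]
Here $\tau\ge0$, $\nu$ is a positive measure with $\int(1+y^2)^{-1}d\nu<\infty$, and the zeros $\zeta$ satisfy $\sum(\re\zeta-r)/(1+|\zeta|^2)<\infty$. All terms are nonnegative, so the hypothesis forces $\tau<\lambda$.

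Let $\rho\ge4r+4$. A zero in $D_\rho$ has $\rho/2<|\zeta|<3\rho/2$ and $\re\zeta-r\ge|\zeta|/6$. Hence $\sum1/|\zeta|<\infty$ over the zeros in the union of these discs, and (a) follows.

Now let $|w-\rho|=t\in[\rho/8,\rho/4]$. The term belonging to $\zeta$ is at most $2(\re w-r)(\re\zeta-r)/|w-\zeta|^2$, and $|w-\zeta|\ge c(\rho+|\zeta|)$ if $\zeta\notin D_\rho$. So the integral and the zeros outside $D_\rho$ contribute at most
\[
C\rho\Bigl(\int\frac{d\nu(y)}{\rho^2+y^2}+\sum_\zeta\frac{\re\zeta-r}{\rho^2+|\zeta|^2}\Bigr)=o(\rho),
\]
by dominated convergence. A zero in $D_\rho$ contributes at most $\log\bigl(3\rho/\bigl|t-|\zeta-\rho|\bigr|\bigr)$. The mean of this over $t\in[\rho/8,\rho/4]$ is bounded by an absolute constant. For some $t$, these zeros therefore contribute at most $Cn(\rho)=o(\rho)$. On the corresponding circle, $\log|e^{\lambda w}b(w)|\ge\frac34(\lambda-\tau)\rho-o(\rho)$. This proves (b).

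\section*{4. Proofs of main results}

\head{Proof of Theorem 1.} Suppose first that $\sigma(A)<\infty$. Take $f$ from Lemma 4 for $A\cap[0,\infty)$, and $Q$ from Lemma 5 for $T=\{\pm\sqrt{|a|}:a\in A,\ a<0\}$. Since $f$ vanishes to infinite order at $0$ and is a Schwartz function, $f(z)Q(\sqrt z)$ is a nonzero element of ${\cal H}$. It is real on $[0,\infty)$ and vanishes on $A$. Lemma 3 gives the required $F$ and $G$.

For the converse we prove more. Let $A\subset\R$ be arbitrary, and let $F,G\in\PP_s^+$ satisfy $M_F=M_G$ on $A$. With $k=\lfloor s\rfloor+3$, we claim that
\begin{equation}\label{up}
d(F,G)\le\frac{2048+\pi(1+k/2)}{1+\sigma(A)} .
\end{equation}
It suffices to prove this for finite $A\subset(0,\infty)$. Since $d\le\pi$, we may also assume that $\sigma(A)>k/2$.

\emph{Step 1: differentiation.} Let $\mu$ be the signed measure $dF-dG$, let $p=k-s\in(2,3)$, and define $S$ as in Lemma 1. On $(0,\infty)$,
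\[
(M_F-M_G)^{(k)}=s(s-1)\cdots(s-k+1)\,S,
\]
and the constant is not zero. The function $h(a)=\sqrt a/(1+a)$ is unimodal with maximum $1/2$. So if $0<a_1<a_1'<a_2<\dots<a_{n-1}'<a_n$, then
\[
\sum_{i<n}h(a_i')\ge\sum_{i<n}\min\{h(a_i),h(a_{i+1})\}\ge\sum_{i\le n}h(a_i)-\frac12 .
\]
Applying Rolle's theorem $k$ times, we find a finite set $A'\subset(0,\infty)$ of zeros of $S$ with
\[
\sigma':=\sigma(A')\ge\sigma(A)-k/2>0 .
\]

\emph{Step 2: a harmonic majorant.} For $\re w>0$ and $t\ge0$, put
\[
V(w)=w^pS(w^2),\qquad R_t(w)=\frac w{t+w^2},\qquad H(w)=\int\re R_t(w)\,d|\mu|(t).
\]
We have $\re(1/R_t)=\re(w+t/w)\ge\re w$. Hence $|R_t|\le1/\re w$ and $|R_t|^2\le\re R_t/\re w$. Since $p>2$,
\[
|V(w)|\le\int|R_t(w)|^pd|\mu|(t)\le(\re w)^{1-p}H(w).
\]
Put $\zeta=(1-w)/(1+w)$, so that $1-|\zeta|^2=4\re w/|1+w|^2$. Apply Lemma 2 with $q=p-1$ and $Z=\{\sqrt a:a\in A'\}$. As $\beta^2+|w|^2\le(1+\beta^2)|1+w|^2$, we obtain
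\begin{equation}\label{V}
(\re w)^{p-1}|V(w)|\le4H(w)\,e^{-\sigma'(1-|\zeta|^2)/16}.
\end{equation}

\emph{Step 3: inversion.} In Lemma 1 write $x=r^2$ and $z=w^2$, where $w=re^{i\alpha}$ and $|\alpha|<\pi/2$. Then $|x+z|=2r\re w$ and $|dz|=2r^2d\alpha$. By \eqref{V}, for almost every $r$,
\[
|F(r^2)-G(r^2)|\le\frac{2^{p-1}}\pi\int(\re w)^{p-1}|V(w)|\,r\,d\alpha
\le\frac{16}\pi\int H(w)e^{-\sigma'(1-|\zeta|^2)/16}\,r\,d\alpha .
\]
Integrate against $2\,dr/(1+r^2)$. We have $1+r^2\ge|1+w|^2/2$ and $r\,dr\,d\alpha=\frac14|1+w|^4d^2\zeta$, where $d^2\zeta$ is area measure. Therefore
\begin{equation}\label{area}
d(F,G)\le\frac{16}\pi\int_{|\zeta|<1}|1+w|^2H(w)\,e^{-\sigma'(1-|\zeta|^2)/16}\,d^2\zeta .
\end{equation}
Now $\re R_t=\frac12\sum_\pm\re w/|w\pm i\sqrt t|^2$ and $|1+w|^2\le2|w\pm i\sqrt t|^2+2(1+t)$. Hence
\[
|1+w|^2\re R_t(w)\le2\re w+2(1+t)\re R_t(w).
\]
The right side is harmonic in $\zeta$ and equals $4$ at $\zeta=0$. Since $|\mu|$ has mass at most $2$, the mean of $|1+w|^2H(w)$ over any circle $|\zeta|=\hbox{const}$ is at most $8$. The exponential in \eqref{area} has integral at most $16\pi/\sigma'$. Thus $\sigma'd(F,G)\le2048$.

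Together with $1+\sigma(A)\le\sigma'+1+k/2$ and $d\le\pi$, this proves \eqref{up}. If $\sigma(A)=\infty$, then \eqref{up} gives $F=G$, and the theorem follows.

\head{Proof of Theorem 2.} The upper bound follows from \eqref{up}. For the lower bound we may assume that $L=1+\sigma(A)<\infty$. Take $f$ from Lemma 4, and let $\varphi,F,G$ be as in Lemma 3. Then $F,G\in\PP_s^+$ and $M_F=M_G$ on $A$. In this proof the constants depend only on $s$.

We first show that
\begin{equation}\label{fg}
|f_\gamma(a)|\le CL^\gamma(1+|a|)^{-\gamma-1},\qquad\gamma\in\{s,s+1\}.
\end{equation}
For $t\le1$, the sum in \eqref{March} has modulus at most $C\min(1,Lt)^m(1+|a|)^{-m-1}$ by \eqref{fb}. So this range contributes at most $CL^\gamma(1+|a|)^{-m-1}$. For $t>1$ we estimate the terms separately. Where $jt\le|a|/2$, we have $|f(a+jt)|\le C(1+|a|)^{-m-1}$. Elsewhere $j\ge1$ and $t^{-\gamma-1}\le C(1+|a|)^{-\gamma-1}$, while $\int|f(a+jt)|dt\le C$. This proves \eqref{fg}. In particular $\|\varphi\|_1\le CL^{s+1}$.

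Next let $I(\gamma)=\int_0^\infty(\xi/L)^{2\gamma}|\psi(\xi)|^2d\xi$. By Plancherel's theorem and \eqref{fb}, we have $I(0)\le C$, $I(2)\le C$ and $I(1)\ge c$. The function $\log I$ is convex, and $1$ lies either between $0$ and $s$ or between $s$ and $2$. Hence $I(s)\ge c$.

The function $\Phi(x)=\im f_s(-x)$ vanishes for $x\le0$. The spectrum of $f_s$ lies in $[0,\infty)$, so $\int f_s^2=0$ and
\[
\int_0^\infty\Phi^2\,dx=\tfrac12\|f_s\|_2^2=\pi L^{2s}I(s)\ge cL^{2s}.
\]
By \eqref{fg}, $|\Phi(x)|\le CL^s/(1+x)$ for $x\ge0$. So there is an $x_0$, depending only on $s$, such that $[0,x_0]$ carries at least half of this integral. The same bound then gives $\int_0^{x_0}|\Phi|\,dx\ge cL^s$. By \eqref{FG},
\[
d(F,G)\ge\frac{2}{\|\varphi\|_1\sqrt{x_0}\,(1+x_0)}\int_0^{x_0}|\Phi|\,dx\ge\frac cL ,
\]
as required.

\head{Proof of Theorem 3.} After changing $\omega$ on a bounded interval, we may assume that $\omega(x)/x^\theta$ is nondecreasing on $[1,\infty)$. In particular $\omega$ increases and $\omega(x)\ge cx^\theta$. By separation, $\#(A\cap[-x,x])$ is bounded by a polynomial in $x$.

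\emph{Necessity.} If the series in \eqref{two} converges, then $\sigma(A)<\infty$. By Theorem 1, $A$ does not even determine the subclass $\PP_s^+$.

Suppose that the integral converges. We use a product of the kind introduced by Ingham (1934). Put $n_j=\lceil2\omega(2^{j+2})\rceil$ and $\varepsilon_j=e\,2^{-j}$. Then $\sum n_j\varepsilon_j<\infty$, so
\[
W(z)=\prod_{j\ge0}\Bigl(\frac{e^{2i\varepsilon_jz}-1}{2i\varepsilon_jz}\Bigr)^{n_j}
\]
is entire, with $W(0)=1$. For $\im z\ge-1$, the $j$th fraction has modulus at most $e^{2\varepsilon_j}\min\{1,1/(\varepsilon_j|z|)\}$. In this half-plane $W$ is therefore bounded, and $|W(z)|\le Ce^{-n_j}$ when $|z|\ge2^j$. Cauchy's estimate on discs of radius $1$ gives $|W^{(k)}(a)|\le C_ke^{-2\omega(|a|)}$ for real $a$ with $|a|\ge2$.

Take $Q$ from Lemma 5 with $T=-A$, and put $f(z)=W(z)Q(-iz)$. Then $f$ is a nonzero element of ${\cal H}$ that vanishes on $A$, and $|f^{(k)}(a)|\le C_ke^{-3\omega(|a|)/2}$ for $|a|\ge2$. By \eqref{March}, the function $\varphi$ of Lemma 3 satisfies $|\varphi(-x)|\le Ce^{-3\omega(x)/2}$ for $x\ge2$. So the two distributions of Lemma 3 belong to $\PP_s(\omega)$, and $A$ does not determine this class.

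\emph{Sufficiency.} Assume \eqref{two}. Let $F,G\in\PP_s(\omega)$ satisfy $M_F=M_G$ on $A$, and let $\mu=dF-dG$. Summing over the intervals $[-2^{j+1}x,-2^jx)$, $j\ge0$, we get
\begin{equation}\label{tail}
\int_{(-\infty,-x)}(1+|t|)^s\,d|\mu|(t)\le Ce^{-\omega(x)/2},\qquad x\ge1 .
\end{equation}
Put $\Omega(r)=\frac12\omega(r^2/16)$ for $r\ge4$. Then $\Omega(r)/r^{2\theta}$ is nondecreasing, and $2\theta>1$.

\emph{Step 1: an almost holomorphic function.} Choose a smooth $\chi:\R\to[0,1]$ with $\chi=0$ on $(-\infty,-1/2]$ and $\chi=1$ on $[-1/4,\infty)$. For $\re w>0$ define
\[
\Psi(w)=\int\chi(t/|w|^2)\,(1+t/w^2)^s\,d\mu(t).
\]
When $t\ge-|w|^2/2$, the point $1+t/w^2$ lies off $(-\infty,0]$, and its modulus is comparable to $1+|t|$, locally uniformly in $w$. So $\Psi$ is $C^1$ and may be differentiated under the integral sign. The operator $\bar\partial=\partial/\partial\bar w$ acts only on the cutoff. Hence, by \eqref{tail},
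\begin{equation}\label{dbar}
|\Psi(w)|\le C,\qquad|\bar\partial\Psi(w)|\le Ce^{-\Omega(|w|)},\qquad|w|\ge4 .
\end{equation}
For $\rho\ge8$, the function
\[
\Psi_\rho(w)=\int_{[-\rho^2/16,\infty)}(1+t/w^2)^s\,d\mu(t)
\]
is holomorphic in $D_\rho$. For $w\in D_\rho$, the cutoff equals $1$ on its range of integration. Also $\int|1+t/a|^sd\mu(t)=0$ for every positive $a\in A$. So \eqref{tail} gives
\begin{equation}\label{loc}
|\Psi-\Psi_\rho|\le Ce^{-\Omega(\rho)}\ \hbox{ in }D_\rho,\qquad
|\Psi_\rho(\sqrt a)|\le Ce^{-\Omega(\rho)}\ \hbox{ if }a\in A,\ \sqrt a\in D_\rho .
\end{equation}

\emph{Step 2: a holomorphic correction.} Let $r\ge4$ and $\lambda=\Omega(r)/(2r)$. Define $g(w)=e^{\lambda(w-r)}\bar\partial\Psi(w)$ for $\re w>r$, and $g=0$ elsewhere. For $|w|\ge r$ we have $\lambda|w|\le\Omega(|w|)/2$. By \eqref{dbar}, $|g(w)|\le Ce^{-c|w|}$, with constants independent of $r$. The Cauchy transform
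\[
K(w)=\frac1\pi\int\frac{g(\zeta)}{w-\zeta}\,d^2\zeta
\]
is therefore continuous and bounded independently of $r$. It satisfies $\bar\partial K=g$ in the sense of distributions. By Weyl's lemma, $b_r=\Psi-e^{-\lambda(w-r)}K$ is holomorphic in $\re w>r$. In this half-plane
\begin{equation}\label{br}
|b_r|\le C_0,\qquad|\Psi-b_r|\le C_0e^{-\lambda(\re w-r)},
\end{equation}
where $C_0$ does not depend on $r$.

\emph{Step 3: counting zeros.} We claim that for every $r\ge4$,
\begin{equation}\label{claim}
|b_r(w)|\le C_0e^{-\lambda(\re w-r)},\qquad\re w>r .
\end{equation}
Suppose that this fails for some $r$, which we now fix. Apply Lemma 6 to $b_r/C_0$. Since $\Omega(\rho)/\rho\to\infty$, \eqref{loc} and \eqref{br} show that $e^{\lambda w}(\Psi_\rho-b_r)$ stays bounded on $\Gamma_\rho$ as $\rho\to\infty$. By Lemma 6(b), for all large $\rho$,
\[
|\Psi_\rho-b_r|<\tfrac12|b_r|\quad\hbox{and}\quad|\Psi_\rho|\ge e^{-2\lambda\rho}\qquad\hbox{on }\Gamma_\rho .
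\]
Let $w_1,\dots,w_\ell$ be the zeros of $\Psi_\rho$ inside $\Gamma_\rho$. By Rouch\'e's theorem and Lemma 6(a), $\ell\le n(\rho)\le\rho$ for large $\rho$. The holomorphic function $\Psi_\rho(w)^{-1}\prod_i\bigl((w-w_i)/\rho\bigr)$ is bounded by $e^{2\lambda\rho}$ on $\Gamma_\rho$, and hence inside it.

Let $A_\rho=\{a\in A:a>0,\ |\sqrt a-\rho|<\rho/8\}$. For large $\rho$ and $a\in A_\rho$, \eqref{loc} now gives
\[
\prod_{i=1}^\ell\frac{|\sqrt a-w_i|}\rho\le Ce^{2\lambda\rho-\Omega(\rho)}\le e^{-\Omega(\rho)/2}.
\]
So $\ell\ge1$, and $\sqrt a$ lies within $\rho\exp(-\Omega(\rho)/(2\rho))\le\rho\exp(-c\rho^{2\theta-1})$ of some $w_i$. On the other hand, the square roots of distinct points of $A_\rho$ differ by at least $c\rho^{-2N-1}$. For large $\rho$, distinct points therefore correspond to distinct zeros, and $\#A_\rho\le n(\rho)$.

A positive $a\in A$ belongs to $A_\rho$ exactly when $8\sqrt a/9<\rho<8\sqrt a/7$. The integral of $\rho^{-2}$ over this interval is $1/(4\sqrt a)$. Hence Lemma 6(a) implies that the series in \eqref{two} converges. This contradiction proves \eqref{claim}.

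\emph{Step 4: the logarithmic integral.} By \eqref{br} and \eqref{claim},
\[
|\Psi(2r)|\le2C_0e^{-\lambda r}=2C_0e^{-\Omega(r)/2},\qquad r\ge4 .
\]
Put $J(z)=\int(t+z)^sd\mu(t)$ for $\im z\ge0$. For $a=4r^2$, \eqref{tail} gives $|a^{-s}J(a)-\Psi(2r)|\le Ce^{-\omega(r^2)/2}$. Therefore
\[
|J(a)|\le Ca^se^{-\omega(a/64)/4},\qquad a\ge64 .
\]
The function $J_1(z)=J(z)/(z+i)^s$ is bounded and holomorphic in the upper half-plane, and continuous up to the real axis. By the second condition in \eqref{two}, $\int\log|J_1(a)|(1+a^2)^{-1}da=-\infty$. For a bounded holomorphic function this forces $J_1\equiv0$. Finally,
\[
\re\bigl(e^{-i\pi s/2}J(a)\bigr)=\cos(\pi s/2)\,\bigl(M_F(a)-M_G(a)\bigr),\qquad a\in\R,
\]
and $\cos(\pi s/2)\ne0$. Thus $M_F=M_G$ on $\R$, and $F=G$ by Hall's theorem.

\head{Proof of Corollary 1.} The sets in question are polynomially separated. The series $\sum k^{-\gamma/2}$ diverges exactly when $\gamma\le2$, and the sum of the reciprocals of the primes diverges. By Markov's inequality, any two members of ${\cal C}$ lie in a common class $\PP_s(\omega)$ with $\omega(x)=cx$. So Theorem 3 gives the positive statements. The negative one follows from Theorem 1, because $\PP_s^+\subset{\cal C}$.

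\section*{5. Remarks}

\head{Remark 1.} Integer orders must be excluded. If $s$ is an integer and $F\in\PP_s^+$, then on $[0,\infty)$ the function $M_F$ is a polynomial that depends only on the first $s$ moments of $F$.

\head{Remark 2.} Theorem 1 needs some restriction on the negative shifts. Let $s<2$ and $A=(-\infty,0]$, so that $\sigma(A)=0$. If $F,G\in\PP_s^+$ and $M_F=M_G$ on $A$, then $\mu=dF-dG$ satisfies $\iint|x-y|^sd\mu(x)d\mu(y)=0$. By \eqref{Hsu} this means that $\int_0^\infty|\widehat\mu(t)|^2t^{-s-1}dt=0$, so $F=G$. We do not characterize the determining sets among completely arbitrary subsets of $\R$.

\head{Remark 3.} The separation in Theorem 3 cannot simply be omitted. For $A=\{1+2^{-k}:k\ge1\}$ the series in \eqref{two} diverges. Yet Theorem 1, applied to $X+1$ and the shifts $2^{-k}$, shows that $A$ does not determine the members of $\PP_s$ carried by $[-1,\infty)$. These belong to every class $\PP_s(\omega)$.

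\section*{References}
\begin{description}
\item Ahlfors, L. and Heins, M. (1949). Questions of regularity connected with the Phragm\'en--Lindel\"of principle. {\it Ann. of Math.}, {\bf 50}, 341--346.
\item Akhiezer, N.\,I. (1956). {\it Theory of Approximation}. Ungar, New York.
\item Garnett, J.\,B. (1981). {\it Bounded Analytic Functions}. Academic Press, New York.
\item Hall, P. (1983). A distribution is completely determined by its translated moments. {\it Z. Wahrsch. Verw. Gebiete}, {\bf 62}, 355--359.
\item Hsu, P.\,L. (1951). Absolute moments and characteristic functions. {\it J. Chinese Math. Soc. (New Series)}, {\bf 1}, 257--280.
\item Ingham, A.\,E. (1934). A note on Fourier transforms. {\it J. London Math. Soc.}, {\bf 9}, 29--32.
\item Koosis, P. (1988). {\it The Logarithmic Integral I}. Cambridge University Press.
\item Lin, G.\,D. and Hu, C.-Y. (2018). Absolute moments in terms of characteristic functions. arXiv:1809.07460.
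\item Mattner, L. (1992). Completeness of location families, translated moments, and uniqueness of charges. {\it Probab. Theory Related Fields}, {\bf 92}, 137--149.
\item Motta, R. (2026). Uniqueness and non-uniqueness pairs for the fractional Laplacian. arXiv:2604.12997.
\item Rudin, W. (1976). $L^p$-isometries and equimeasurability. {\it Indiana Univ. Math. J.}, {\bf 25}, 215--228.
\item Schwarz, J.\,H. (2005). The generalized Stieltjes transform and its inverse. {\it J. Math. Phys.}, {\bf 46}, 013501.
\item Shapiro, H.\,S. and Shields, A.\,L. (1962). On the zeros of functions with finite Dirichlet integral and some related function spaces. {\it Math. Z.}, {\bf 80}, 217--229.
\item Sodin, S. (2019). On a uniqueness theorem of E.\,B. Vul. arXiv:1903.01749.
\item Sumner, D.\,B. (1949). An inversion formula for the generalized Stieltjes transform. {\it Bull. Amer. Math. Soc.}, {\bf 55}, 174--183.
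\item Taylor, B.\,A. and Williams, D.\,L. (1971). Zeros of Lipschitz functions analytic in the unit disc. {\it Michigan Math. J.}, {\bf 18}, 129--139.
\item Zalik, R.\,A. (1980). On fundamental sequences of translates. {\it Proc. Amer. Math. Soc.}, {\bf 79}, 255--259.
\end{description}

\end{document}
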